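# Certified Regression at the Adversarial Bayes Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

Work on randomized smoothing for regression has concentrated on tightening the certificate of a given model. We ask how a certified smoothed model compares with the most robust regressor of any kind. For scalar outputs and log-concave inputs, we show that almost nothing is lost. Every regressor has a smoothed counterpart whose finite-sample certificate at radius $(1-\eta)R$ lies inside the original's true range at radius $R$, with probability $1-\varepsilon$. The number of noise samples does not depend on the input dimension. For general input laws, $n$ samples recover a fraction $(1-o(1))\sqrt{\ln n/\ln(nK/\varepsilon)}$ of the radius, where $K$ is the constant with which the law satisfies the Prékopa–Leindler inequality. This is optimal up to a constant factor among schemes that use independent Gaussian samples, whatever their training, aggregation rule or certificate. With $k$ Euclidean outputs, a term of order $k$ is added to $\ln K$, and we prove lower bounds for this term as well.

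## 1. Introduction

Small input perturbations can change the prediction of a neural network, and randomized smoothing is the most scalable way to prove that they do not (Cohen et al., 2019). The method replaces a base model by an aggregate of its outputs under Gaussian noise. It therefore restricts both the predictors one can deploy and the arguments one can use to certify them. A user needs to know what these restrictions cost.

For regression, the available certificates use medians (Chiang et al., 2020), trimmed means (Rekavandi et al., 2024), or variances and gradients (Zhang and Frank, 2026). Zhang and Frank obtain larger radii from gradient information. Their radii remain about 3.4 times smaller than those found by attacking the same smoothed model, and their confidence guarantee is asymptotic.

Even an exact certificate for a smoothed model would leave a larger question open: a predictor that is not smoothed might be far more robust. High dimension suggests that it could be. The noise has length $\sigma\sqrt d$, while the certified radius is a few multiples of $\sigma$. For example, under standard Gaussian inputs, smoothing the 1-Lipschitz function $|x|$ changes it by about $(\sqrt{1+\sigma^2}-1)\sqrt d$.

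In this work, we compare certified smoothing with the *adversarial Bayes risk*, the smallest adversarial risk of any measurable predictor. With a suitable base model, $d$ does not enter the comparison.

- For log-concave inputs, least squares on noisy inputs with the variance certificate of Zhang and Frank is within a factor 6 of the optimal adversarial error (Theorem 5.1).
- The range of $n$ noisy outputs is a finite-sample certificate that matches the error of any competitor. Its loss in radius depends on a convexity constant of the data and on the output norm (Theorem 5.2).
- The dependence on the convexity constant is necessary for every scheme that uses independent Gaussian samples (Theorem 6.1). The dependence on the output dimension is necessary for our certificate and for bounded mean smoothing with any certificate (Theorem 6.2).

For instance, take scalar outputs, log-concave inputs of any dimension, $10^5$ samples and confidence $0.999$. Then smoothing certifies three quarters of any competitor's radius, with no larger error, with probability $0.95$.

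## 2. Related Work

**Randomized smoothing and higher-order certification.** Levine et al. (2020), Mohapatra et al. (2020) and Zhang and Frank (2026) use derivatives to improve the certificate of a fixed smoothed model. We optimize over the base model and compare with all predictors. Our certificate is not itself a contribution. In one dimension it is the extreme case of the order-statistic certificate of Chiang et al. (2020), and its vector form is close to center smoothing (Kumar and Goldstein, 2021).

**Noise robustness and adversarial risk.** Ford et al. (2019) related the two notions through Gaussian isoperimetry. Pal and Sulam (2023) analyze the clean risk of noise-augmented smoothing. The worst-of-$n$ objective below was proposed by Gong et al. (2021) and is related to probabilistically robust learning (Robey et al., 2022). Bungert et al. (2023) prove that relaxed versions of the latter converge to the adversarial Bayes risk. The perturb-and-smooth learner of Ashtiani et al. (2023) gives a quantitative comparison, with a factor exponential in $d$. We obtain explicit rates that do not involve $d$.

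**Posterior smoothing.** Applying a model to a denoised or resampled input is the idea behind diffusion-based certification (Carlini et al., 2023; Xiao et al., 2023; Cardoso et al., 2026). Lange et al. (2026) use posterior resampling to construct polynomial approximations for learning robust classifiers, and theirs is the closest use of this tool that we know. Our semi-log-concave construction shares the idea. The sharp scalar result for general laws needs a different base model.

**Limitations of smoothing.** The dimension barriers of Blum et al. (2020) and Kumar et al. (2020) concern $\ell_p$ attacks with $p>2$. Our lower bounds concern $\ell_2$ attacks and allow the base model to be trained arbitrarily.

## 3. Preliminaries

**Notation and Setup.** Let $(X,Y)\in\mathbb R^d\times\mathbb R^k$, and let $\mu$ be the law of $X$. The noise vectors $\xi,\xi_1,\dots,\xi_n\sim\mathcal N(0,\sigma^2I)$ are independent of each other and of $(X,Y)$. We write $\gamma$ for their density, $Z=X+\xi$, $|\cdot|$ for the Euclidean norm, and $\Phi$ for the standard normal distribution function. All models are Borel functions.

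Outputs are measured in a norm
$$\|y\|=\max_{v\in V}\langle v,y\rangle,$$
where $V=-V$ is a finite spanning set of size $J$. Scalar outputs have $J=2$, and the maximum norm has $J=2k$. Taking a net of the dual sphere approximates any norm within a factor $1-\eta$, with $J\le2(3/\eta)^k$.

**Threat Model and Certification Goal.** For a competitor $h:\mathbb R^d\to\mathbb R^k$ and a radius $R$, define
$$L_R(h;x,y)=\sup_{|\delta|<R}\|h(x+\delta)-y\|,\qquad h_v(x)=\sup_{|\delta|<R}\langle v,h(x+\delta)\rangle .$$
Each $h_v$ is lower semicontinuous. The *true range* of $h$ at $x$ is
$$\mathcal H_R(x)=\{y':\langle v,y'\rangle\le h_v(x)\text{ for all }v\in V\}.$$
Every $y'\in\mathcal H_R(x)$ satisfies $\|y'-y\|\le L_R(h;x,y)$ for all $y$. When $k=1$, the true range is the interval $[h^-(x),h^+(x)]$ between the infimum and supremum of $h$ on the ball.

Our goal is a certificate, valid at a radius $\rho$ close to $R$, that is contained in $\mathcal H_R(X)$ with high probability.

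## 4. Certification via the Sample Range

### 4.1 The Certificate

For a probability measure $P$ on $\mathbb R^k$, let
$$t_v(P)=\max\{t:P(\langle v,\cdot\rangle\ge t)\ge 1/(k+1)\}.$$
The polytope $\{y:\langle v,y\rangle\le t_v(P)\text{ for all }v\}$ is nonempty by Fact A.4. Let $\operatorname{ctr}(P)$ be its point of least Euclidean norm. For $k=1$ this is a median.

Given a base model $f$, define the smoothed predictor and its certificate by
$$g(x)=\operatorname{ctr}\big(\text{law of }f(x+\xi)\big),$$
$$S_n(x)=\Big\{y:\langle v,y\rangle\le\max_{i\le n}\langle v,f(x+\xi_i)\rangle\text{ for all }v\in V\Big\}.$$
For scalar outputs, $S_n(x)$ is the interval from the smallest sampled output to the largest. For a failure probability $\alpha$, put
$$b_k=\Phi^{-1}\Big(\frac k{k+1}\Big),\qquad r_n=-\Phi^{-1}\Big(\frac{\ln(J/\alpha)}n\Big)-b_k .$$
We take $n$ large enough that $r_n>0$.

**Proposition 4.1 (Finite-Sample Soundness).** *For every $f$ and $x$, with probability at least $1-\alpha$, the set $S_n(x)$ contains $g(x+\delta)$ for all $|\delta|\le\rho:=\sigma r_n$.*

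The proof is in Appendix B. No bound, moment condition or assumption on the data is needed. The certificate is prediction-centered, because $\|g(x+\delta)-g(x)\|\le\operatorname{diam}S_n(x)$. Its certified error against a label $y$ is
$$\sup_{y'\in S_n(x)}\|y'-y\|=\max_{i\le n}\|f(x+\xi_i)-y\|. \tag{1}$$

### 4.2 Specifications of the Input Law

The input law determines how small the certificate can be made. We describe it by the following quantity.

**Definition 4.2.** Let $\beta\ge0$. The law $\mu$ is *$(K,\beta)$-convex* if there is a measure $\omega$ of total mass $K$ such that
$$\Big(\int\varphi\,d\mu\int\psi\,d\mu\Big)^{1/2}\le\int\chi\,d\omega$$
for all nonnegative Borel functions satisfying
$$\chi\Big(\frac{x+x'}2\Big)\ge e^{\beta|x-x'|^2/8}\sqrt{\varphi(x)\psi(x')}\quad\text{for all }x,x'. \tag{2}$$

We call $\mu$ *$\beta$-semi-log-concave* if it has a density $e^{-U}$ on an affine subspace, with $U+\beta|x|^2/2$ convex and possibly infinite. The case $\beta=0$ is log-concavity. Any positive density with a $\beta$-Lipschitz score qualifies, however many modes it has.

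**Proposition 4.3 (Examples).**

1. *A $\beta$-semi-log-concave law is $(1,\beta)$-convex.*
2. *A mixture of $N$ translates of a log-concave law is $(N,0)$-convex. This includes Gaussian mixtures with a common covariance, and all laws on $N$ points.*
3. *The uniform law on a compact set $T$ of positive volume is $(K,0)$-convex with $K=\operatorname{vol}(\frac{T+T}2)/\operatorname{vol}(T)$.*
4. *If $\mu\le M\mu'$ and $\mu'$ is $(K,\beta)$-convex, then $\mu$ is $(MK,\beta)$-convex.*

### 4.3 Methodology: A Midpoint Inequality for the Posterior

For a Borel set $A$, let $p_A(z)=\int_A\gamma(z-x)\,d\mu(x)$. The posterior of $X$ given $Z=z$ is $\pi_z(A)=p_A(z)/p_{\mathbb R^d}(z)$. The next lemma adapts the derivation of concentration from the Prékopa–Leindler inequality by Maurey (1991).

**Lemma 4.4.** *Let $\mu$ be $(K,\beta)$-convex and let $c=\sigma^{-2}-\beta>0$. There is a function $q>0$ with $\int q=K$ such that, for every $z$ and all Borel sets $A,B$ at distance at least $D$,*
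$$\sqrt{p_A(z)\,p_B(z)}\le e^{-cD^2/8}\,q(z).$$

*Proof.* Take $q=\omega*\gamma$. The parallelogram identity gives
$$\sqrt{\gamma(z-x)\gamma(z-x')}=\gamma\Big(z-\frac{x+x'}2\Big)e^{-|x-x'|^2/(8\sigma^2)}.$$
Hence $\varphi=\mathbf 1_A\gamma(z-\cdot)$, $\psi=\mathbf 1_B\gamma(z-\cdot)$ and $\chi=e^{-cD^2/8}\gamma(z-\cdot)$ satisfy (2). ∎

The function $q$ does not depend on the sets. We may therefore choose different sets at each $z$ and still integrate the bound.

## 5. Best Case Function

### 5.1 Warm-up: The Variance Certificate

Let $k=1$. Write $\bar g(x)$ and $C(x)$ for the mean and variance of $f(x+\xi)$. Zhang and Frank (2026) show that, for $|\delta|\le R$,
$$|\bar g(x+\delta)-\bar g(x)|\le\Delta(x):=\sqrt{C(x)\big(e^{R^2/\sigma^2}-1\big)}.$$

**Theorem 5.1 (Least Squares Is Optimal up to a Constant).** *Let $\mu$ be log-concave and $\mathbb EY^2<\infty$. Take $\sigma=R$ and $f(z)=\mathbb E[Y\mid Z=z]$. Then*
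$$\big\|\,|\bar g(X)-Y|+\Delta(X)\,\big\|_{L^2}\le 6\,\inf_h\big\|L_R(h;X,Y)\big\|_{L^2}.$$

*Proof Sketch.* (The full proof is in Appendix C.) The left side is at most $\sqrt e$ times the root mean squared error of predicting $Y$ from $Z$. Each posterior is strongly log-concave. Isoperimetry then shows that the posterior median of any competitor predicts $Y$ within a constant multiple of that competitor's adversarial error. ∎

### 5.2 Removing the Loss in Accuracy

We now remove the factor 6, use the finite-sample certificate, and allow general input laws and vector outputs.

**Theorem 5.2 (Main Theorem).** *Let $\mu$ be $(K,\beta)$-convex, let $R>0$ and $\varepsilon\in(0,1)$, and put $H=\ln(KJ/\varepsilon)$. Define $s$ by any applicable row of the following table.*

| Case | Assumption | $s$ |
|---|---|---|
| (a) | Scalar outputs, or the maximum norm | $\sqrt{2(\ln n+H)}$ |
| (b) | $\mu$ is $\beta$-semi-log-concave, with $K=1$ | $b_k+\sqrt{2(\ln n+H)}$ |
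| (c) | No further assumption | $2\sqrt{2(\ln n+H)+\ln k}$ |

*Set $\sigma=R/\sqrt{s^2+\beta R^2}$. For every competitor $h$ there is a base model $f$ such that*
$$\Pr\big(S_n(X)\subseteq\mathcal H_R(X)\big)\ge1-\varepsilon .$$
*The certificate $S_n$ is valid at radius*
$$\rho=\frac{r_n}{\sqrt{s^2+\beta R^2}}\,R .$$

*Proof Sketch.* (The full proof is in Appendix D.) In case (a), the sets $\{h^+<t\}$ and $\{h^->t\}$ are $2R$ apart. Lemma 4.4 makes one of them negligible for each $t$. By connectedness of the line, some $t$ makes both negligible, and we take it as $f(z)$. In cases (b) and (c), we take $f(z)$ to be the center of the posterior law of $h(X)$. ∎

### 5.3 Consequences for the Optimal Risk

Fix a nondecreasing loss $\ell:[0,\infty]\to[0,1]$. Define the adversarial Bayes risk and the worst-of-$n$ risk by
$$\mathcal A(R)=\inf_h\mathbb E\,\ell\big(L_R(h;X,Y)\big),\qquad \mathcal W_n(f)=\mathbb E\,\ell\Big(\max_{i\le n}\|f(X+\xi_i)-Y\|\Big).$$
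By (1), $\mathcal W_n(f)$ is the certified risk of the smoothed model.

**Corollary 5.3.** *With the parameters of Theorem 5.2,*
$$\mathcal A(\rho)-\alpha\le\inf_f\mathcal W_n(f)\le\mathcal A(R)+\varepsilon .$$

*Proof.* Proposition 4.1 and (1) give $\mathbb E\,\ell(L_\rho(g;X,Y))\le\mathcal W_n(f)+\alpha$ for every $f$. For every $h$, Theorem 5.2 gives an $f$ with $\mathcal W_n(f)\le\mathbb E\,\ell(L_R(h;X,Y))+\varepsilon$. ∎

The training objective $\mathcal W_n$ requires neither an adversary nor a competitor. For scalar outputs and fixed $\alpha$, we have $r_n^2=2\ln n-O(\ln\ln n)$, so
$$\frac\rho R=(1-o(1))\sqrt{\frac{\ln n}{\ln n+\ln(2K/\varepsilon)+\beta R^2/2}}. \tag{3}$$
The $o(1)$ term depends only on $n$ and $\alpha$. When $\beta=0$, a budget of $n=(2K/(\varepsilon\eta))^{O(1/\eta)}$ gives $\rho\ge(1-\eta)R$.

No valid certificate for any predictor can improve on the adversarial Bayes risk. Thus (3) also limits what higher-order information can add once the base model is chosen optimally. Classification with any number of classes is covered by encoding the classes as integers.

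For Euclidean outputs, fix $\alpha$ and the accuracy of the net $V$, and let $n\ge k^4$ be large. Case (c) gives a ratio $\rho/R$ of order
$$\sqrt{\frac{\ln n}{\ln n+\ln(K/\varepsilon)+\beta R^2+k}}. \tag{4}$$

The numerical example in the introduction uses the sharper bound (6) of Appendix D. With $n=10^5$ and $\alpha=10^{-3}$, we have $r_n>3.78$ and $2n\Phi(-5.03)<0.05$, and $3.78/5.03>3/4$.

## 6. Tightness

### 6.1 Dependence on the Input Law

A *smoothing scheme* has parameters $\sigma,n,b$. Its base models are arbitrary Borel maps $f:\mathbb R^d\to\{0,1\}^b$, so each output consists of $b$ bits. At input $x$, it draws $Z_i=x+\xi_i$ for $i\le n$. It returns a nonempty closed interval $I_f(x)$, which may be any measurable function of $x$, the pairs $(Z_i,f(Z_i))$ and independent coins. This covers every aggregation rule and every estimate of derivatives from the samples.

The scheme is *sound at radius $\rho$* if every $f$ has a predictor $g_f$ with
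$$\Pr\big(g_f(x')\in I_f(x)\big)\ge9/10\quad\text{whenever }|x-x'|\le\rho .$$
It *solves* a task if some $f$ satisfies
$$\Pr\big(I_f(X)\subset(Y-\tfrac12,Y+\tfrac12)\big)\ge3/4 .$$

**Theorem 6.1 (Lower Bound for All Schemes).** *Let $m$ be sufficiently large, let $b\le e^{m/50}$, and suppose that $\rho:=100\sqrt{\ln(20n)}\le\sqrt m$. There are a $(2^m,0)$-convex law on $\mathbb R^{m+1}$ and a random labeling $Y=h(X)\in\{1,\dots,8\}$ with the following properties.*

1. *The predictor $h$ always has zero adversarial error at radius $R=\sqrt m/2$.*
2. *For every $\sigma$, any scheme that is sound at radius $\rho$ solves the task with probability at most $\exp(-e^{m/8}/64)$ over the labeling.*

Here $\rho/R\le200\sqrt{\ln(20n)/\ln K}$ for $K=2^m$. This matches (3) up to a constant factor when $\beta=0$ and $\varepsilon$ is fixed. The two bounds apply to the same model, since on this task the function $f$ of Appendix D.1 takes values in $\{0,\dots,8\}$. By a union bound, the conclusion survives choosing $\sigma$ and the scheme from a doubly exponential list after seeing the labels.

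*Proof Sketch.* (The full proof is in Appendix E.1.) If $\sigma$ is small, samples at nearby inputs fall in disjoint regions. Two base models can then be glued together, and soundness forces their labels to agree. If $\sigma$ is large, one small pool of points can supply the samples for every input. The values of $f$ on that pool have too few bits to describe the labels. ∎

### 6.2 Dependence on the Output Dimension

Let $k=2m\ge18$ and $d\ge m$. Let $X\sim\mathcal N(0,I_d)$, and consider the task of predicting $m$ angles:
$$Y=h(X),\qquad h(x)=m^{-1/2}\big(\cos\sqrt m\,x_j,\ \sin\sqrt m\,x_j\big)_{j\le m}.$$
The input law is log-concave and $|Y|=1$. The map $h$ is 1-Lipschitz, so its Euclidean adversarial error at radius $R$ is at most $R$.

**Theorem 6.2.** *The following hold for this task.*

1. *If $S_n(X)$ lies within Euclidean distance $1/2$ of $Y$ with probability at least $3/4$, for some $f$, $\sigma$ and $V$, then $\sigma r_n\le6\sqrt{\ln n/k}$.*
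2. *Let $1\le M\le\frac12e^{k/8}$. Suppose that $|f|\le M$ and that the smoothed mean satisfies $\mathbb E|\bar g(X)-Y|\le1/2$. Consider any certificate computed from $n$ independent samples that is sound for the smoothed mean of every base model bounded by $M$, at a radius*
$$\rho\ge9\sqrt{\ln(2M)\ln(5n)/k}.$$
*At every input, its output set has Euclidean diameter greater than $M$ with probability at least $7/10$.*

The proof is in Appendix E.2. The first part matches the dependence on $k$ in (4). The second applies to bounded mean smoothing with certificates of any order.

**Limitations.** Our results concern the best base model. They do not bound the data or computation needed to train it, and we have not estimated $K$ for image data. Theorem 5.1 uses population variances. We do not know whether the factor 2 in case (c) is needed. The lower bound in $k$, unlike the one in $K$, does not cover all schemes.

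## Impact Statement

This work is theoretical. An incorrect model of the input law can make our certificates wide, but it cannot make them invalid. The guarantees cover only $\ell_2$ perturbations and hold at the stated confidence level.

# Appendix

Appendix A states the published results that we use. Appendix B proves the propositions of Section 4. Appendices C and D prove the upper bounds, and Appendix E proves the lower bounds.

## A. Useful Facts

**Fact A.1 (Neyman–Pearson bound; Cohen et al., 2019; Salman et al., 2019).** If $a(x)=\mathbb E\varphi(x+\xi)$ with $0\le\varphi\le1$, then
$$a(x)\ge\Phi\big(\Phi^{-1}(a(x'))-|x-x'|/\sigma\big).$$

**Fact A.2 (Prékopa–Leindler inequality; Prékopa, 1971).** Suppose that nonnegative Borel functions on a Euclidean space satisfy $F_3(\frac{x+x'}2)\ge\sqrt{F_1(x)F_2(x')}$ for all $x,x'$. Then $\int F_3\ge(\int F_1\int F_2)^{1/2}$.

**Fact A.3 (Isoperimetry; Bakry and Ledoux, 1996; Caffarelli, 2000).** Let a probability measure $\pi$ have density $e^{-W}$ on an affine subspace, with $W-c|x|^2/2$ convex and $c>0$. For Borel sets $A,B$ at distance at least $D$,
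$$\pi(A)\le\Phi\big(-\Phi^{-1}(\pi(B))-\sqrt c\,D\big).$$

If $\mu$ is $\beta$-semi-log-concave and $c=\sigma^{-2}-\beta>0$, this fact applies to every posterior $\pi_z$.

**Fact A.4 (Centerpoints; Rado, 1946).** Every probability measure on $\mathbb R^k$ has a point such that each closed halfspace containing it has mass at least $1/(k+1)$.

We also use Hoeffding's inequality and the bound $\Phi(-t)\le\frac12e^{-t^2/2}$ for $t\ge0$.

Both $g$ and the posterior center used in Appendix D are Borel. Indeed, quantiles of a measurable family of laws are measurable, and the least-norm point of a nonempty polytope with fixed normals is a continuous function of its offsets.

## B. Proofs in Section 4

**Proof of Proposition 4.1.** Put $p=\ln(J/\alpha)/n$. For $v\in V$, let $u_v$ be the largest $t$ with $\Pr(\langle v,f(x+\xi)\rangle\ge t)\ge p$. Except with probability $J(1-p)^n\le\alpha$, we have
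$$\max_i\langle v,f(x+\xi_i)\rangle\ge u_v\quad\text{for every }v.$$

Let $|x'-x|\le\sigma r_n$ and $t=\langle v,g(x')\rangle$. The definition of the center gives $\Pr(\langle v,f(x'+\xi)\rangle\ge t)\ge1/(k+1)$. By Fact A.1,
$$\Pr\big(\langle v,f(x+\xi)\rangle\ge t\big)\ge\Phi(-b_k-r_n)=p.$$
Hence $t\le u_v$. On the event above, $g(x')\in S_n(x)$ for all such $x'$. ∎

**Proof of Proposition 4.3.** Let $\varphi,\psi,\chi$ satisfy (2). It suffices to find $\omega$ of mass at most the stated constant.

1. Convexity of $U+\beta|x|^2/2$ gives
$$U\Big(\frac{x+x'}2\Big)\le\frac{U(x)+U(x')}2+\frac{\beta|x-x'|^2}8 .$$
Apply Fact A.2 to $\varphi e^{-U}$, $\psi e^{-U}$ and $\chi e^{-U}$, and take $\omega=\mu$.

2. Write $\mu=\sum_iw_i\nu_{a_i}$, where $\nu_a$ is the translate of $\nu$ by $a$. Part 1, applied to translated functions, gives
$$\Big(\int\varphi\,d\nu_{a_i}\int\psi\,d\nu_{a_j}\Big)^{1/2}\le\int\chi\,d\nu_{(a_i+a_j)/2}.$$
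The square root is subadditive, so $\omega=\sum_{i,j}\sqrt{w_iw_j}\,\nu_{(a_i+a_j)/2}$ works. Its mass is $(\sum_i\sqrt{w_i})^2\le N$.

3. Apply Fact A.2 to $\varphi\mathbf 1_T$, $\psi\mathbf 1_T$ and $\chi\mathbf 1_{(T+T)/2}$, and divide by $\operatorname{vol}(T)$.

4. Multiply the measure that works for $\mu'$ by $M$. ∎

## C. Proof of Theorem 5.1

By Cauchy–Schwarz, $(|a|+\sqrt{(e-1)C})^2\le e\,(a^2+C)$. Since $\xi$ is independent of $(X,Y)$,
$$\mathbb E\big(|\bar g(X)-Y|+\Delta(X)\big)^2\le e\,\mathbb E\big[(\bar g(X)-Y)^2+C(X)\big]=e\,\mathbb E\big(f(Z)-Y\big)^2. \tag{5}$$

Fix $h$ such that $L=L_R(h;X,Y)$ is square integrable. Then $h(X)$ is square integrable, because $|h(X)-Y|\le L$. Let $\zeta(z)$ be the median of $h$ under $\pi_z$ selected by $\operatorname{ctr}$. Since $\zeta(Z)^2\le2\,\mathbb E[h(X)^2\mid Z]$, it is also square integrable.

For $t\ge\zeta(z)$, the sets $\{h^->t\}$ and $\{h\le t\}$ are at distance at least $R=\sigma$, and $\pi_z(h>t)\le1/2$. Fact A.3 gives
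$$\pi_z(h^->t)\le\Phi\big(\Phi^{-1}(\pi_z(h>t))-1\big)\le\kappa\,\pi_z(h>t),\qquad\kappa:=2\Phi(-1)<0.32 .$$
The second inequality holds because $\Phi$ is log-concave, so that $\Phi(u-1)/\Phi(u)$ increases with $u$. By symmetry, $\pi_z(h^+<t)\le\kappa\,\pi_z(h<t)$ for $t\le\zeta(z)$.

Integrate these two bounds against $2|t-\zeta(z)|\,dt$, and then over the law of $Z$. The distance $D$ from $\zeta(Z)$ to $[h^-(X),h^+(X)]$ then satisfies
$$\|D\|_{L^2}\le\sqrt\kappa\,\|h(X)-\zeta(Z)\|_{L^2}\le\sqrt\kappa\,\big(\|L\|_{L^2}+\|Y-\zeta(Z)\|_{L^2}\big).$$
We also have $|Y-\zeta(Z)|\le L+D$. Rearranging gives
$$\|Y-\zeta(Z)\|_{L^2}\le\frac{1+\sqrt\kappa}{1-\sqrt\kappa}\,\|L\|_{L^2}\le3.61\,\|L\|_{L^2}.$$
The conditional mean $f(Z)$ has no larger mean squared error than $\zeta(Z)$. The theorem follows from (5), since $3.61\sqrt e<6$. ∎

## D. Proof of Theorem 5.2

Our choice of $\sigma$ gives $c=\sigma^{-2}-\beta=s^2/R^2$. We will construct $f$ so that, for every $v\in V$,
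$$\varepsilon_v:=\Pr\big(\langle v,f(Z)\rangle>h_v(X)\big)\le\frac\varepsilon{nJ}.$$
A union bound over $v$ and the $n$ samples then proves the theorem. By Fubini's theorem,
$$\varepsilon_v=\int p_{A_v(z)}(z)\,dz,\qquad A_v(z)=\{x:h_v(x)<\langle v,f(z)\rangle\}.$$

### D.1 Case (a)

First let $k=1$. For $t\in\mathbb R$, set $A_t=\{h^+<t\}$ and $B_t=\{h^->t\}$. Suppose that $x\in A_t$ and $x'\in B_t$ satisfied $|x-x'|<2R$. The value of $h$ at their midpoint would then be both below and above $t$. So the sets are at distance at least $2R$, and Lemma 4.4 gives
$$\min\{p_{A_t}(z),p_{B_t}(z)\}\le\tau(z):=e^{-s^2/2}q(z).$$

Fix $z$. This inequality says that the two sets
$$T_1(z)=\{t:p_{A_t}(z)\le\tau(z)\},\qquad T_2(z)=\{t:p_{B_t}(z)\le\tau(z)\}$$
cover $\mathbb R$.

The map $t\mapsto p_{A_t}(z)$ is nondecreasing and left-continuous. It tends to zero as $t\to-\infty$, because $h^+\ge h>-\infty$. Since $\tau(z)>0$, the set $T_1(z)$ is a closed left half-line or all of $\mathbb R$. Likewise, $T_2(z)$ is a closed right half-line or all of $\mathbb R$.

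Two nonempty closed sets that cover the line must intersect. Let $f(z)$ be the point of $T_1(z)\cap T_2(z)$ nearest to zero. For fixed $t$, the conditions $t\in T_1(z)$ and $t\in T_2(z)$ are Borel in $z$. Hence the endpoints of these sets are Borel functions, and so is $f$.

For both signs $v$,
$$\varepsilon_v\le\int\tau(z)\,dz=Ke^{-s^2/2}=\frac\varepsilon{nJ}.$$
For the maximum norm, apply this construction to each coordinate.

### D.2 Cases (b) and (c)

Let $f(z)$ be the center of the law of $h$ under $\pi_z$. Fix $v$ and $z$, and put
$$A=A_v(z),\qquad B=\{x:\langle v,h(x)\rangle\ge\langle v,f(z)\rangle\}.$$
By the definition of $h_v$, these sets are at distance at least $R$. By the definition of the center, $\pi_z(B)\ge1/(k+1)$.

In case (b), Fact A.3 gives $\pi_z(A)\le\Phi(b_k-s)$ for every $z$. Therefore
$$\varepsilon_v\le\Phi(b_k-s). \tag{6}$$
This bound holds for every $s>0$. For the stated $s$, it is at most $e^{-\ln n-H}=\varepsilon/(nJ)$.

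In case (c), disjointness gives $\pi_z(A)\le k/(k+1)\le k\,\pi_z(B)$. Lemma 4.4 then yields
$$p_A(z)\le\sqrt{k\,p_A(z)\,p_B(z)}\le\sqrt k\,e^{-s^2/8}q(z).$$
Integrating over $z$ gives $\varepsilon_v\le K\sqrt k\,e^{-s^2/8}=\varepsilon/(nJ)$. ∎

## E. Proofs in Section 6

### E.1 Proof of Theorem 6.1

**Step 1 (The task).** Let $\mathcal C\subset\{-1,1\}^m$ be a maximal set with pairwise Hamming distances at least $m/4$. By Hoeffding's inequality, a Hamming ball of radius $m/4$ occupies at most a fraction $e^{-m/8}$ of the cube. Hence $N=|\mathcal C|\ge e^{m/8}$. Distinct codewords are at Euclidean distance at least $\sqrt m$.

Let $\mu$ be the law of $x=(u,t)$, where $u$ is uniform on $\mathcal C$ and $t$ is independently uniform on $[-\rho,\rho)$. It is $(2^m,0)$-convex by Proposition 4.3.

Choose $\theta:\mathcal C\to\{1,\dots,8\}$ uniformly at random. Let $h(x)$ be the label of the codeword nearest to the first $m$ coordinates of $x$, with a fixed rule for ties. This proves the first claim.

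For a Borel function $\hat y$, let $\operatorname{agr}(\hat y,\theta)=\mu\{(u,t):\hat y(u,t)=\theta(u)\}$. For fixed $\hat y$, this is an average of $N$ independent variables in $[0,1]$, each with mean at most $1/8$. Hoeffding's inequality gives
$$\Pr_\theta\big(\operatorname{agr}(\hat y,\theta)\ge1/4\big)\le e^{-N/32}. \tag{7}$$

Fix a sound scheme. For each labeling $\theta$ that it solves, fix a successful base model $f_\theta$, and put
$$a_\theta(x)=\Pr\big(I_{f_\theta}(x)\subset(\theta(u)-\tfrac12,\theta(u)+\tfrac12)\big).$$
Thus $\int a_\theta\,d\mu\ge3/4$.

**Step 2 (Small noise, $\sigma<32$).** Pair $x=(u,t)$ with $x^*=(u,t+\rho)$ if $t<0$, and with $x^*=(u,t-\rho)$ otherwise. This map preserves $\mu$.

Suppose that $\theta$ and $\theta'$ are both solved, and fix $x$. Define $\tilde f$ to equal $f_\theta$ on the halfspace of points nearer to $x$ than to $x^*$, and $f_{\theta'}$ elsewhere. Run the scheme at $x$ and at $x^*$. The probability that any of the $2n$ samples crosses the bisecting hyperplane is at most
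$$2n\,\Phi\Big(-\frac\rho{2\sigma}\Big)\le n\,e^{-\rho^2/(8\cdot32^2)}\le\frac1{20}.$$
If none crosses, then $I_{\tilde f}(x)=I_{f_\theta}(x)$ and $I_{\tilde f}(x^*)=I_{f_{\theta'}}(x^*)$.

By soundness, both $I_{\tilde f}(x)$ and $I_{\tilde f}(x^*)$ contain $g_{\tilde f}(x)$, except with probability $1/5$. Hence $I_{f_\theta}(x)$ and $I_{f_{\theta'}}(x^*)$ are disjoint with probability at most $1/4$. If $\theta(u)\ne\theta'(u)$, it follows that
$$a_\theta(x)+a_{\theta'}(x^*)\le5/4 .$$
The left side is always at most 2, and its integral is at least $3/2$. So $\theta$ and $\theta'$ agree on at least a third of the codewords.

If any labeling $\theta'$ is solved, fix it and apply (7) with $\hat y(u,t)=\theta'(u)$. A random labeling is then solved with probability at most $e^{-N/32}$.

**Step 3 (Large noise, $\sigma\ge32$).** We use rejection sampling from a shared pool, as in channel simulation (Harsha et al., 2010).

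Let $Q=\mathcal N(0,(1+a)\sigma^2I)$ with $a=1/\sigma$. On the support of $\mu$ we have $|x|^2\le2m$. Since $|z|^2/(1+a)\le|z-x|^2+|x|^2/a$,
$$\frac{d\mathcal N(x,\sigma^2I)}{dQ}\le(1+a)^{(m+1)/2}\exp\Big(\frac{|x|^2}{2a\sigma^2}\Big)\le e^{2m/\sigma}\le\Lambda:=e^{m/16}.$$

Draw independent points $W_j\sim Q$ and uniform variables $\vartheta_j\in[0,1]$ for $j\ge1$, together with the scheme's coins. Use this same randomness for every input. At input $x$, accept $W_j$ when $\Lambda\vartheta_j$ is at most the density ratio at $W_j$. The accepted points are independent with law $\mathcal N(x,\sigma^2I)$.

The index of the $n$th acceptance has mean $n\Lambda$. By Markov's inequality, it exceeds $T=\lceil4n\Lambda\rceil$ with probability at most $1/4$.

Given $f$, run the scheme at $x$ on the first $n$ accepted points. Let $\hat y_f(x)$ be the element of $\{1,\dots,8\}$ nearest to the left endpoint of the resulting interval, with fixed conventions for ties and infinite endpoints. If more than $T$ points were needed, set $\hat y_f(x)=0$ instead.

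For a solved $\theta$, the expectation of $\operatorname{agr}(\hat y_{f_\theta},\theta)$ over the shared randomness is at least $3/4-1/4=1/2$. This agreement is therefore at least $1/4$ with probability at least $1/3$.

Once the shared randomness is fixed, $\hat y_f$ depends only on $f(W_1),\dots,f(W_T)$. There are at most $2^{bT}$ such functions. A union bound in (7) gives
$$\tfrac13\Pr_\theta(\theta\text{ is solved})\le2^{bT}e^{-N/32}.$$
The hypothesis $\rho\le\sqrt m$ implies $n\le e^{m/10^4}$, so $bT\le5e^{0.083m}$. Since $N\ge e^{0.125m}$, the probability that $\theta$ is solved is at most $e^{-N/64}$ for large $m$. ∎

### E.2 Proof of Theorem 6.2

Given $Z$, each coordinate of $X$ is Gaussian with variance $\sigma^2/(1+\sigma^2)$. Its characteristic function gives
$$\big|\mathbb E[Y\mid Z]\big|=\lambda:=\exp\Big(-\frac{m\sigma^2}{2(1+\sigma^2)}\Big).$$

**Part 1.** The set $S_n(X)$ contains $f(X+\xi_1)$, so $|f(Z)-Y|\le1/2$ with probability at least $3/4$. Let $\tilde f$ be the projection of $f$ onto the unit ball, which is no farther from $Y$. Then $\langle\tilde f(Z),Y\rangle$ is at least $1/2$ on that event and at least $-1$ always. Hence
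$$\tfrac18\le\mathbb E\langle\tilde f(Z),Y\rangle\le\lambda .$$
Thus $\sigma^2/(1+\sigma^2)\le2\ln8/m\le1/2$, which gives $\sigma^2\le9/m=18/k$. The claim follows because $r_n\le\sqrt{2\ln n}$.

**Part 2.** The accuracy assumption gives
$$\tfrac12\le\mathbb E\langle\bar g(X),Y\rangle=\mathbb E\langle f(Z),Y\rangle\le M\lambda .$$
Thus $\sigma^2/(1+\sigma^2)\le2\ln(2M)/m\le1/2$, which gives $\sigma^2\le8\ln(2M)/k$. With $t=\sqrt{2\ln(5n)}$, it follows that $\sigma(t+1)\le\rho$.

Fix $x$ and a unit vector $y_0\in\mathbb R^k$. Let $f_\pm$ equal $\pm My_0$ on the halfspace $\{z:z_1-x_1>\sigma t\}$, and $f$ elsewhere. Obtain $x'$ from $x$ by adding $\sigma(t+1)$ to its first coordinate. The smoothed means of $f_+$ and $f_-$ at $x'$ are at distance $2M\Phi(1)>M$.

A sample at $x$ enters the halfspace with probability $\Phi(-t)$. So, except with probability $n\Phi(-t)\le1/10$, the certificate returns the same set for $f$, $f_+$ and $f_-$. By soundness for $f_+$ and $f_-$, the set returned for $f$ contains both smoothed means with probability at least $1-1/10-2/10=7/10$. ∎
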